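# On Connected Components of Level Sets in Nonlinear Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Clarke, Hiriart-Urruty and Ledyaev, a relaxed control is a global maximizer of the functional $g(x(T))$ in the free endpoint problem if every control of its level set satisfies the Pontryagin maximum principle in nondegenerate form. We ask how often this test gives a wrong answer when it is applied to only one connected component of the level set. For continuously differentiable data, a component consisting of nondegenerate controls passes the test exactly when it is also a component of the superlevel set. We show that such components need not be confined to exceptional levels, even for analytic data. For an explicit rational system in $\mathbb R^3$ with a scalar control and linear $g$, every level in an interval has a continuum of one-point components, all of which pass the test and none of which is optimal. For a bilinear system of higher dimension, this happens at every level strictly between the minimum and the maximum.

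**Key words:** Optimal control, Pontryagin maximum principle, Global optimality, Level sets, Chattering

## 1. Introduction

We deal with the control system
$$\dot x(t)=f(x(t),u(t)),\qquad x(0)=x_0, \tag{1.1}$$
on a fixed interval $[0,T]$, with $x(t)\in\mathbb R^n$ and $u(t)$ in a compact set $\mathbb U\subset\mathbb R^l$. We admit relaxed controls $\mathbf m$, whose values are probability measures on $\mathbb U$.

PROBLEM $(\mathcal P)$. *Maximize $J(\mathbf m)=g(x(T))$ over all relaxed controls $\mathbf m$.*

Clarke et al. (1998) turned the maximum principle into a test for global optimality. If all controls of a nonempty level set $\{J=c\}$ are nondegenerate extremals, then $c$ is the maximum of $J$. In particular, a nondegenerate extremal which is alone on its level is a global maximizer. The test grew out of the level set conditions of Strekalovskii (1995) and of Hiriart-Urruty and Ledyaev (1996). Pacheenburawana (2005) treats problems with free time.

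To apply the test one has to explore the level set. The natural way to do so is to deform the candidate continuously while keeping $J$ constant, and this reveals only one connected component. We therefore ask:

*At how many levels can the test be wrong, if it is applied only to the connected component of the level set through the candidate?*

A strict local maximizer can deceive the restricted test, but the values of local maxima form a countable set. For a smooth function on a finite-dimensional cube, the deceptive levels form a null set by Sard's theorem. So one may expect the restricted test to be reliable at almost every level, at least when $f$ and $g$ are analytic.

Our main result refutes this. We give a rational system in $\mathbb R^3$ with a scalar control and linear $g$ for which every level in an interval contains a continuum of nondegenerate extremals, each of them alone in its component. For a suitable bilinear system, the restricted test can be deceived at every level strictly between $\min J$ and $\max J$.

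The closest earlier results concern critical values. Kupka (1965) constructed a smooth function on a Hilbert space whose critical values fill an interval, by summing infinitely many binary choices. Lerario et al. (2026) realized this mechanism in a sub-Riemannian endpoint map on $\mathbb R^4$, by letting a curve choose repeatedly between two branches of a zero set. Wang and Zelenko (2026) gave an equiregular version. These two examples are built from accumulating bump functions and are not analytic. They produce singular curves, and do not address whether such a curve is separated from the rest of its level set. The breaking up of level sets under constraints was observed numerically, for finitely many control parameters, by Moore and Rabitz (2011).

We also use binary choices between branches of a zero set. To make infinitely many choices with analytic data, we place them on a self-similar spiral, as in Fuller's chattering problem (see Zelikin and Borisov, 1994). Symbolic dynamics of chattering trajectories was found by Zelikin et al. (2015). Their model problem is convex, with one optimal trajectory for each initial point, whereas here all itineraries start at the same point. Selecting itineraries by a large penalty is in the spirit of the anti-integrable limit of Aubry and Abramovici (1990).

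## 2. Basic assumptions and main theorem

HYPOTHESIS A. *The functions $f$, $f'_x$, $g$ and $g'$ are continuous, and $\langle x,f(x,u)\rangle\le \mathrm{const}\,(1+|x|^2)$.*

Put $H(p,x,u)=\langle p,f(x,u)\rangle$, and let $\tilde f$, $\tilde H$ be the averages of $f$, $H$ with respect to a measure on $\mathbb U$. A relaxed control $\mathbf m$ determines a trajectory and an adjoint arc by
$$\dot x=\tilde f(x,m),\quad x(0)=x_0,\qquad \dot p=-\tilde H'_x(p,x,m),\quad p(T)=g'(x(T)).$$
The set $\mathcal M$ of relaxed controls is convex, and it is compact and metrizable in the weak* topology. The arcs $x$ and $p$ depend continuously on $\mathbf m$ in the uniform norm (see Warga, 1972). Connectedness refers to this topology of $\mathcal M$.

The control $\mathbf m$ is an *extremal* if
$$\tilde H(p(t),x(t),m(t))=\max_{u\in\mathbb U}H(p(t),x(t),u)\quad\text{for a.a. }t.$$
It is *nondegenerate* if $\max_uH\not\equiv\min_uH$ along $(p,x)$ on $[0,T]$. These are the requirements of conditions C1 and C2 in Clarke et al. (1998).

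The right derivative of $J((1-\lambda)\mathbf m+\lambda\mathbf m')$ at $\lambda=0$ is
$$J'(\mathbf m;\mathbf m')=\int_0^T\big[\tilde H(p,x,m')-\tilde H(p,x,m)\big]\,dt. \tag{2.1}$$
Hence $\mathbf m$ is an extremal if and only if $J'(\mathbf m;\cdot)\le0$, and it is nondegenerate if and only if $J'(\mathbf m;\cdot)\not\equiv0$.

Write $\mathcal L(c)=\{J=c\}$ and $\mathcal L^+(c)=\{J\ge c\}$. We first determine what the restricted test certifies.

PROPOSITION 2.1. *Let Hypothesis A hold and let $\Gamma$ be a component of $\mathcal L(c)$.*

*(i) If $\Gamma$ is a component of $\mathcal L^+(c)$, then it consists of extremals.*

*(ii) If $\Gamma$ consists of nondegenerate extremals, then it is a component of $\mathcal L^+(c)$.*

*Proof.* If $\mathbf m\in\Gamma$ and $J'(\mathbf m;\mathbf m')>0$, then a short segment from $\mathbf m$ towards $\mathbf m'$ lies in $\mathcal L^+(c)$ but not in $\Gamma$. This proves (i).

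For (ii), let $\mathbf m^0$ be a constant relaxed control whose value has support $\mathbb U$, and put $\mathbf m_\lambda=(1-\lambda)\mathbf m+\lambda\mathbf m^0$. By (2.1), the continuous function $J'(\cdot;\mathbf m^0)$ is negative on the compact set $\Gamma$. The right derivative of $J(\mathbf m_\lambda)$ in $\lambda$ equals $J'(\mathbf m_\lambda;\mathbf m^0)/(1-\lambda)$. So there are $\lambda_0>0$ and a neighborhood $\mathcal N$ of $\Gamma$ such that, for $\mathbf m\in\mathcal N$, the function $J(\mathbf m_\lambda)$ decreases strictly on $[0,\lambda_0]$ and $J(\mathbf m_{\lambda_0})<c$.

For $\mathbf m\in\mathcal N\cap\mathcal L^+(c)$ there is thus a unique $\lambda(\mathbf m)\in[0,\lambda_0]$ such that $\pi(\mathbf m):=\mathbf m_{\lambda(\mathbf m)}$ lies in $\mathcal L(c)$. The map $\pi$ is continuous and fixes $\Gamma$.

Suppose that the component of $\mathcal L^+(c)$ containing $\Gamma$ is larger than $\Gamma$. A proper subcontinuum of a metric continuum is contained in a strictly larger subcontinuum within any of its neighborhoods (Nadler, 1992, Corollary 5.5). So there is a connected set $S$ with $\Gamma\subsetneq S\subset\mathcal N\cap\mathcal L^+(c)$. The set $\pi(S)$ is connected and contains $\Gamma$, hence equals $\Gamma$.

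If $\lambda(\mathbf m)>0$, then the values of $\pi(\mathbf m)$ have full support, and such a control cannot be a nondegenerate extremal. Therefore $\pi$ is the identity on $S$, and $S=\Gamma$, a contradiction. □

We now define the example. Let $x=(y,v,r)\in\mathbb R^3$, and let $\varepsilon,M>0$ be parameters. Put
$$A=v^2-y-(r+\varepsilon v)^2,\qquad B_j=v^2+y-(2j^2-1)(r-\varepsilon v)^2\quad(j=1,2),$$
$$D=y^2+v^4,\qquad P_+=r^4DA^2,\qquad P_-=DB_1^2B_2^2,$$
$$L_\pm=r^8D+MP_\pm,\qquad X_\pm=(2v,\pm1,-\varepsilon).$$
The data of the problem are
$$\mathbb U=\{-1,1\},\qquad f(x,\pm1)=\frac{X_\pm(x)}{1+L_\pm(x)},\qquad x_0=(-1,0,1),\qquad g(x)=-r. \tag{2.2}$$
They are analytic on $\mathbb R^3$ and satisfy Hypothesis A. The relaxed system is an ordinary system, affine in a scalar control with values in $[-1,1]$.

THEOREM 2.1. *Let $\varepsilon$ be sufficiently small, and let $M$ and $T$ be sufficiently large, depending on $\varepsilon$. Then for problem $(\mathcal P)$ with data (2.2) there is a nonempty open interval $\Lambda$ with the following property. For every $c\in\Lambda$ there is a continuum of controls $\mathbf m\in\mathcal L(c)$ such that*

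*(a) $\mathbf m$ is a nondegenerate extremal;*

*(b) $\{\mathbf m\}$ is a connected component of $\mathcal L^+(c)$, and hence of $\mathcal L(c)$.*

Here and below, "a continuum of" refers to cardinality. Since $\Lambda$ is open, none of these controls is optimal. Property (b) persists in any finer topology, such as that of $L^1$.

COROLLARY 2.1. *There is a problem $(\mathcal P)$ with a bilinear system $\dot x=(N_0+uN_1)x$, with $\mathbb U=\{-1,1\}$ and linear $g$, for which $J$ is not constant and the conclusion of Theorem 2.1 holds with $\Lambda=(\min J,\max J)$.*

A function on a separable metric space has only countably many local maximum values. So, for all but countably many $c$, the controls of Theorem 2.1 are not even local maximizers. Better controls lie arbitrarily close to them, but every path to a better control first descends below $c$.

We do not know whether an analytic example exists in $\mathbb R^2$.

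## 3. Proof of the main theorem

Most of the proof concerns a problem for the double integrator. For $u\in[-1,1]$ put $m_\pm=(1\pm u)/2$ and
$$L=m_+L_++m_-L_-,\qquad P=m_+P_++m_-P_-.$$

PROBLEM $(\mathcal P_{aux})$. *Minimize $I=\int_0^{1/\varepsilon}L\,d\tau$ over measurable controls with values in $[-1,1]$, subject to*
$$\frac{dx}{d\tau}=m_+X_++m_-X_-=(2v,u,-\varepsilon),\qquad x(0)=x_0. \tag{3.1}$$

Give $y,v,r$ the weights $2,1,1$. Then $L_\pm$ are homogeneous of degree 12. Put $r=e^{-\varepsilon s}$ and $z=(\xi,\eta)=(y/r^2,v/r)$. The problem becomes
$$\frac{d\xi}{ds}=2\eta+2\varepsilon\xi,\qquad \frac{d\eta}{ds}=u+\varepsilon\eta, \tag{3.2}$$
$$I=\int_0^\infty e^{-\beta s}(D+MP)\,ds,\qquad\beta=13\varepsilon,$$
with $z(0)=O_0:=(-1,0)$. All polynomials are now evaluated at $(\xi,\eta,1)$.

Solutions of (3.2) will be called *paths*. The *cost* of a path with any initial point is the above integral, with $s$ counted from its start. The undiscounted integral of $P$ over an interval is the *penalty* on that interval. Weak* convergence of controls corresponds to locally uniform convergence of paths, and the penalty on a bounded interval is continuous for this convergence.

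### 3.1. Paths without penalty

Let $Y_\pm$ be the vector fields (3.2) for $u=\pm1$. Direct differentiation shows that
$$\frac{A}{(1+\varepsilon\eta)^2}\ \text{ is a first integral of }Y_+,\qquad \frac{B_j}{(1-\varepsilon\eta)^2}\ \text{ is a first integral of }Y_-. \tag{3.3}$$

For small $\varepsilon$, the parabolas $\mathcal A=\{A=0\}$ and $\mathcal B_j=\{B_j=0\}$ meet at exactly two points $Z_j^\pm$, close to $(j^2-1,\pm j)$. We call these four points *vertices*. Near a vertex, $d\xi/ds\neq0$ for every control, and $Y_+,Y_-$ are linearly independent. The parabolas $\mathcal B_1$ and $\mathcal B_2$ meet only at $\eta=1/\varepsilon$. The origin, which is the only zero of $D$, lies on none of the three parabolas.

*Loop $j$* is the path which goes from $O_0$ to $Z_j^+$ along $\mathcal A$ with $u=1$, then to $Z_j^-$ along $\mathcal B_j$ with $u=-1$, and then back to $O_0$ along $\mathcal A$ with $u=1$. Its duration $S_j$ tends to $4j$ as $\varepsilon\to0$. The two loops form a graph $G$ with four vertices and five edges.

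A *null path* is a path with $P=0$ a.e. A null path starting on $G$ stays on the parabolas. Away from the vertices it has $u=1$ on $\mathcal A$ and $u=-1$ on $\mathcal B_j$. Its visits to the vertices are isolated, since $d\xi/ds\ne0$ there, and at each visit it has two continuations. If it leaves $G$, along $\mathcal A$ at $Z_2^+$ or along $\mathcal B_j$ at $Z_j^-$, it never returns. In particular, *on a bounded time interval there are only finitely many null paths from a given point of $G$.*

An *itinerary* is a sequence $\omega\in\{1,2\}^{\mathbb N}$. We write concatenation of words and sequences as juxtaposition. Let $W(\omega)$ be the cost of the null path from $O_0$ which runs through the loops $\omega_1,\omega_2,\dots$ The function $W$ is bounded and does not depend on $M$.

LEMMA 3.1. *For small $\varepsilon$ there are itineraries $\omega^-,\omega^+$ such that, for $j=1,2$,*
$$\begin{aligned}W(\omega^-)&<W(\omega^+),& W(j111\omega^-)&<W(\omega^-),\\ W(\omega^+)&<W(j222\omega^+),\quad& W(j222\omega^-)&<W(j111\omega^+).\end{aligned} \tag{3.4}$$

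*Proof.* As $\varepsilon\to0$, the number $\beta W(jjj\dots)$ tends to the mean of $D$ over the limit of loop $j$. For $j=1$ we have there $D=(1-\eta^2)^2+\eta^4\le1$. For $j=2$ the mean of $\eta^4$ alone is $16/5$. So $W(111\dots)<W(222\dots)$.

Let $\hat W$ be the increasing affine function of $W$ which takes the values 0 and 1 at these two itineraries. Then $\hat W(j\omega)=F_j(\hat W(\omega))$, where
$$F_1(t)=e^{-\beta S_1}t,\qquad F_2(t)=1-e^{-\beta S_2}(1-t).$$
The images of $[0,1]$ under these two contractions cover $[0,1]$, so $\hat W$ takes every value in $[0,1]$. Choose $\omega^\pm$ with $\hat W(\omega^-)=1/2$ and $\hat W(\omega^+)=3/4$.

Up to $o(\beta)$, the maps $F_1,F_2$ move points within $O(\beta)$ of $1/2$ by $-2\beta$ and $4\beta$. They move points within $O(\beta)$ of $3/4$ by $-3\beta$ and $2\beta$. This gives (3.4). □

From now on $\varepsilon$ is fixed. We shall choose an auxiliary number $\delta>0$ small, and then $M$ large. **The remaining lemmas are asserted for this order of choice.** Constants $C$ depend only on $\varepsilon$, while $C_\delta$ may also depend on $\delta$. The symbol $o(1)$ refers to $M\to\infty$ with $\delta$ fixed, and is uniform in all paths, itineraries and indices.

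### 3.2. Minimizers with a prescribed itinerary

For $j=1,2$, let $O_j\in\mathcal B_j$ be the point which loop $j$ passes at time $\delta$ before reaching $Z_j^-$. Put $\nu=\delta^{-1/4}M^{-1/2}$ and
$$\Sigma_0=\{O_0\},\qquad \Sigma_j=\{z:\ \xi=\xi(O_j),\ |\eta-\eta(O_j)|\le\nu\}.$$
For $i\in\{0,1,2\}$ and $j\in\{1,2\}$, let $\bar z_{ij}$ be the shortest null path from $O_i$ to $O_j$. It passes through $O_0$, and its duration $S_{ij}$ lies in $(2,9)$. Every other null path from $O_i$ to $O_j$ contains an additional loop, and so lasts longer than $S_{ij}+3$.

A *step from $i$ to $j$* is a path from $\Sigma_i$ to $\Sigma_j$ whose duration is within 1 of $S_{ij}$ and whose penalty is at most $\nu^2$. Limits of steps as $M\to\infty$ are null paths. Hence, by compactness,
$$\text{a step from }i\text{ to }j\text{ has duration }S_{ij}+o(1)\text{ and is uniformly within }o(1)\text{ of }\bar z_{ij}. \tag{3.5}$$

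Put $\omega_0=0$. Let $K_\omega$ be the set of paths for which there are times $0=s_0<s_1<\dots$ such that the restriction to $[s_k,s_{k+1}]$ is a step from $\omega_k$ to $\omega_{k+1}$. Note that $s_k\ge k$.

Since $d\xi/ds<0$ near $O_1$ and $O_2$, it follows from (3.5) that a path determines its itinerary and its times $s_k$. So the sets $K_\omega$ are disjoint. Each is compact, as one sees by extracting convergent subsequences of the times, and contains the null path with itinerary $\omega$. Put
$$V(\omega)=\min_{K_\omega}I\le W(\omega).$$

Let $W_i(\omega)$ be the cost of the null path which goes from $O_i$ to $O_0$ and then follows $\omega$. It is an affine function of $W(\omega)$ with slope $\gamma_i\in[1/2,1]$, and $W_i\le C$.

LEMMA 3.2. *Fix a point of $\Sigma_i$ and an itinerary $\omega$. Consider the paths from this point which consist of steps from $i$ to $\omega_1$, from $\omega_1$ to $\omega_2$, and so on. All of them cost at least $W_i(\omega)-o(1)$, and one of them costs at most $W_i(\omega)+C\sqrt\delta+o(1)$.*

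*Proof.* For the lower bound, discard $MP$ and apply (3.5) to the first $n$ steps. The later steps contribute at most $Ce^{-\beta n}$ to $W_i(\omega)$, and $n$ is arbitrary.

For the upper bound with $i=0$, take the null path. For $i\ne0$, use $u=-1$ until $\mathcal A$ is reached. By transversality this takes time $\delta+o(1)$, and during this time $|B_i|\le C\nu$. Then follow $\mathcal A$ to $O_0$ and continue along the loops of $\omega$. The total penalty is at most $C\delta\nu^2\le\nu^2$, so the path consists of steps. The penalty adds at most $CM\delta\nu^2=C\sqrt\delta$ to the cost, and the term $D$ contributes $W_i(\omega)+o(1)$. □

The next argument is a nonlinear version of the one which gives a continuum of expansions of a number in a base close to 1 (Erdős et al., 1990).

LEMMA 3.3. *We have $V(\omega^-)<V(\omega^+)$, and every number between these two equals $V(\omega)$ for a continuum of itineraries $\omega$.*

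*Proof.* Let $w$ be a word of length $k\ge0$ with last letter $i$, where $i=0$ if $w$ is empty. Take a minimizer in $K_{w\omega'}$ and replace its part after $s_k$ by the path of Lemma 3.2 for $\omega$. This gives
$$V(w\omega)-V(w\omega')\le e^{-\beta s_k}\big[\gamma_i(W(\omega)-W(\omega'))+C\sqrt\delta+o(1)\big].$$
It follows that
$$|V(w\omega)-V(w\omega')|\le Ce^{-\beta k}. \tag{3.6}$$
It also follows that the finitely many inequalities (3.4) remain true with $V(w\,\cdot)$ in place of $W(\cdot)$, for all $w$ simultaneously.

Hence the intervals $E_w=[V(w\omega^-),V(w\omega^+)]$ are nondegenerate and satisfy
$$E_w\subset E_{wj111}\cup E_{wj222}\qquad\text{for each }j=1,2.$$
Indeed, the two intervals on the right overlap, the first begins to the left of $E_w$, and the second ends to the right of it.

Given a number in $E_\emptyset$ and any sequence $(j_n)$ in $\{1,2\}$, we can therefore append successively one of the blocks $j_n111$, $j_n222$ so that the number stays in $E_w$. By (3.6), it equals $V(\omega)$ for the resulting itinerary. Different sequences $(j_n)$ give different itineraries. □

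### 3.3. Separation from the other paths

LEMMA 3.4. *Let $z^*$ minimize $I$ in $K_\omega$. In the space of all paths from $O_0$, let $\Gamma$ be the component of $\{I\le V(\omega)\}$ containing $z^*$. Then $\Gamma\subset K_\omega$.*

*Proof.* We show by induction that every $z\in\Gamma$ begins with $k$ steps following $\omega$, which end at a time $s_k(z)$ depending continuously on $z$. For $k=0$ there is nothing to prove. Assume the claim for $k$, and put $i=\omega_k$, $j=\omega_{k+1}$.

Replace the part of $z$ after $s_k$ by the path of Lemma 3.2 for the rest of $\omega$. The new path lies in $K_\omega$, so its cost is at least $V(\omega)\ge I(z)$. The part of $z$ after $s_k$ therefore costs no more than its replacement, that is, at most $C$. In particular,
$$\int_{s_k}^{s_k+10}P\,ds\le\frac CM\le\nu^2. \tag{3.7}$$

By compactness, $z(s_k+\cdot)$ is within $o(1)$, in the uniform norm on $[0,10]$, of one of the finitely many null paths from $O_i$. The map $z\mapsto z(s_k(z)+\cdot)$ is continuous and $\Gamma$ is connected, so this null path is the same for all $z\in\Gamma$. Taking $z=z^*$ and using (3.5), we see that it begins with $\bar z_{ij}$.

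Since $d\xi/ds<0$ near $O_j$, every $z\in\Gamma$ crosses the line $\xi=\xi(O_j)$ at a locally unique time $s_{k+1}=s_k+S_{ij}+o(1)$, which depends continuously on $z$. It remains to check that $z(s_{k+1})\in\Sigma_j$.

On $[s_{k+1}-1,s_{k+1}]$ the path is within $o(1)$ of a compact arc of $\mathcal B_j$ containing no vertex. There $P_+\ge1/C_\delta$ and $P_-\ge B_j^2/C$. By (3.7), the integrals over this interval satisfy
$$\int m_+\,ds\le C_\delta/M,\qquad\int m_-B_j^2\,ds\le C/M.$$
Thus $\int m_-\,ds\ge1/2$, and $|B_j|\le CM^{-1/2}$ at some instant of the interval. Along any path,
$$\frac{dB_j}{ds}=2\varepsilon B_j+2m_+\,\partial_\eta B_j.$$
Hence $|B_j(z(s_{k+1}))|\le CM^{-1/2}+C_\delta/M$. As $|\partial_\eta B_j|\ge1$ near $O_j$, the same bound holds for $|\eta(s_{k+1})-\eta(O_j)|$. It is smaller than $\nu=\delta^{-1/4}M^{-1/2}$ when $\delta$ is small and $M$ is large. □

Consequently $I$ is constant on $\Gamma$. As in Proposition 2.1(i), every minimizer in $K_\omega$ is an extremal of $(\mathcal P_{aux})$. So along it there is a solution of
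$$\frac{dp_1}{d\tau}=\partial_yL,\qquad\frac{dp_2}{d\tau}=-2p_1+\partial_vL \tag{3.8}$$
whose switching function $\varphi=2p_2-L_++L_-$ satisfies
$$u=\operatorname{sign}\varphi\quad\text{a.e. on }\{\varphi\ne0\}. \tag{3.9}$$
Here $L$ and $L_\pm$ are evaluated in the original variables $(y,v,r)$.

LEMMA 3.5. *Suppose that (3.8) and (3.9) hold along a path $z\in K_\omega$, with no boundary condition imposed on $(p_1,p_2)$. Then, uniformly in $s$,*
$$\frac{\varphi}{Mr^{12}}=P_-(z)-P_+(z)+o(1).$$
*In particular $\varphi\not\equiv0$.*

*Proof.* Consider two consecutive steps. The equations are invariant under the dilations which give $y,v,r,\tau,p_1,p_2$ the weights $2,1,1,1,11,12$. So we may assume that $r=1$ at the start of the first step. Then $r\ge1/C$ on both steps.

In the region concerned, $P_\pm$ are squares of smooth functions, so $|\nabla P_\pm|\le C\sqrt{P_\pm}$. By the Cauchy–Schwarz inequality, the integral of $|\nabla L|$ over the two steps is at most $C+CM\nu=o(1)M$. By (3.8) there is an affine function $\ell$ of $\tau$ such that, in the original variables,
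$$\varphi/M=\ell+P_--P_++o(1).$$

Each of the two limiting steps has a corner at $Z_1^+$ or $Z_2^+$. By (3.5), the control cannot be constant on a fixed neighborhood of the corner time when $M$ is large. So, by (3.9), $\varphi$ has a zero within $o(1)$ of that time. At these two zeros $P_\pm=o(1)$, and hence $\ell=o(1)$. The zeros are at least $1/C$ apart, so $\ell=o(1)$ on both steps. The assertion follows by homogeneity of $P_\pm$. □

### 3.4. Uniqueness

LEMMA 3.6. *The functional $I$ has only one minimizer in $K_\omega$.*

*Proof.* We describe the minimizers in coordinates in which $I$ is strictly convex.

*Coordinates.* Near a vertex, let $a$ and $b$ be nonzero constant multiples of the two first integrals (3.3) which vanish there. They are local coordinates. Choose their signs so that $Y_-a>0$ and $Y_+b>0$. Along any path $da=m_-(Y_-a)\,ds$ and $db=m_+(Y_+b)\,ds$. Therefore
$$ds=\frac{da}{Y_-a}+\frac{db}{Y_+b},\qquad P\,ds=a^2\chi_+\,db+b^2\chi_-\,da, \tag{3.10}$$
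with smooth positive functions $\chi_\pm$. Rescaling $a$ and $b$, we arrange that $\chi_\pm=1$ at the vertex.

Put $a=\sigma+q$ and $b=\sigma-q$. The paths near the vertex are then exactly the graphs of functions $q(\sigma)$ with Lipschitz constant at most 1.

Number by $n=1,2,\dots$ all passages through vertices of the null path with itinerary $\omega$, including those where it does not switch. Let $\bar q_n:[-\delta,\delta]\to\mathbb R$ describe these passages. By (3.5), a path in $K_\omega$ has corresponding passages $q_n=\bar q_n+o(1)$.

For a minimizer, Lemma 3.5 and (3.9) show that outside the passages $u=1$ along the edges in $\mathcal A$, and $u=-1$ along the other edges. The first integral (3.3) is thus constant between consecutive passages. This means that
$$(q_1-\bar q_1)(-\delta)=0,\qquad (q_{n+1}-\bar q_{n+1})(-\delta)=k_n\,(q_n-\bar q_n)(\delta), \tag{3.11}$$
with constants $k_n$ depending only on the edge.

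Let $\mathcal Q$ be the convex set of sequences of 1-Lipschitz functions which satisfy (3.11) and $|q_n-\bar q_n|\le\delta$. Every element of $\mathcal Q$ determines a path from $O_0$, obtained by joining the graphs by orbits of $Y_\pm$. Every minimizer arises in this way.

Cut the joining orbits at fixed horizontal lines, one through an interior point of each edge, using $\eta=0$ for the edge through $O_0$. The path splits into blocks, and the $n$-th block depends on $q_n$ only. There are finitely many types of blocks. Let $\rho_n\ge1/C$ be the duration of the $n$-th block. Let $\Delta_n$ and $\Pi_n$ be the integrals of $D$ and $P$ over it, discounted from its start. Then
$$I=\sum_nd_n(\Delta_n+M\Pi_n),\qquad d_n=e^{-\beta(\rho_1+\dots+\rho_{n-1})}. \tag{3.12}$$

*Estimates for one block.* Drop the index $n$. Let primes denote derivatives along a segment $q+\lambda h$, and put
$$\|h\|^2=h(-\delta)^2+h(\delta)^2+\int_{-\delta}^\delta h^2\,d\sigma.$$
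We claim that
$$\begin{gathered}\Delta\le C,\qquad|\rho'|+|\Delta'|\le C\|h\|,\qquad|\rho''|+|\Delta''|\le C\|h\|^2,\\ \Pi\le C\delta,\qquad|\Pi'|\le C\delta\|h\|,\qquad\Pi''\ge\|h\|^2/C.\end{gathered} \tag{3.13}$$

We remove $dq/d\sigma$ by integration by parts, as in the transformation of Goh (1966). Every smooth 1-form near the vertex can be written as $dR+\ell\,d\sigma$ with $R(\sigma,0)=0$, by integrating its $dq$-coefficient in $q$. Write the form $ds$ in (3.10) in this way as $d\Theta+\kappa\,d\sigma$. The time from the start of the block to the point $(\sigma,q(\sigma))$ is then $\Theta+N$, where
$$N(\sigma)=n_0(q(-\delta))+\int_{-\delta}^\sigma\kappa\,d\sigma.$$
The function $n_0$ is smooth, with bounds independent of $\delta$. So $|N|\le C$, $|N'|\le C\|h\|$ and $|N''|\le C\|h\|^2$.

Next write $e^{-\beta\Theta}D\,ds$, or $e^{-\beta\Theta}P\,ds$, as $dR+\ell\,d\sigma$. The passage contributes
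$$\big[e^{-\beta N}R\big]_{-\delta}^{\delta}+\int_{-\delta}^\delta e^{-\beta N}(\ell+\beta\kappa R)\,d\sigma \tag{3.14}$$
to $\Delta$, or to $\Pi$. The durations and integrals for the two orbit pieces are smooth functions of $q(\pm\delta)$, and the outgoing integral is discounted by $e^{-\beta(\Theta+N)}$ taken at $\sigma=\delta$. This proves the first line of (3.13).

For $\Pi$ we use the identity
$$a^2\,db+b^2\,da=d(-2\sigma q^2)+(2\sigma^2+4q^2)\,d\sigma.$$
It shows that both $R$ and $\ell+\beta\kappa R-2\sigma^2-4q^2$ are smooth functions of order $O((|\sigma|+|q|)^3)$. Since $|\sigma|\le\delta$ and $|q|\le2\delta$, expression (3.14) is $O(\delta)$, its first derivative is $O(\delta)\|h\|$, and its second derivative is
$$8\int_{-\delta}^\delta e^{-\beta N}h^2\,d\sigma+O(\delta)\|h\|^2.$$

On an orbit piece, $P$ is the square of the first integral times a smooth positive function. Apart from the discount factor, such a piece therefore contributes $\zeta^2\psi(\zeta)$, where $\zeta=(q-\bar q)(\pm\delta)$. Here $\psi\ge1/C$, and $\psi$ and its first two derivatives are bounded by $C$. As $|\zeta|\le\delta$, this contribution is $O(\delta)$, its first derivative is $O(\delta)\|h\|$, and its second derivative is at least $h(\pm\delta)^2/C-C\delta\|h\|^2$. Adding the three contributions and taking $\delta$ small, we obtain the second line of (3.13).

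*Summation.* Consider a segment in $\mathcal Q$ with direction $(h_n)\ne0$, and put $e_n=\sum_{i\le n}\|h_i\|$. By (3.13), $|d_n'|\le Cd_ne_n$ and $|d_n''|\le Cd_ne_n^2$. The series (3.12) may be differentiated termwise, because $e_n\le Cn$ and $d_n$ decays geometrically. We get
$$I''\ge\frac MC\sum_nd_n\|h_n\|^2-C(1+M\delta)\sum_nd_ne_n^2.$$
There is $\vartheta<1$, depending only on $\varepsilon$, such that $d_{n+1}\le\vartheta^2d_n$. Thus
$$\sqrt{d_n}\,e_n\le\sum_{i\le n}\vartheta^{n-i}\sqrt{d_i}\,\|h_i\|,$$
and Young's convolution inequality gives $\sum d_ne_n^2\le(1-\vartheta)^{-2}\sum d_n\|h_n\|^2$. Hence $I''>0$ when $\delta$ is small and $M$ is large.

If there were two minimizers, the segment between them in $\mathcal Q$ would give a continuous family of paths with $I<V(\omega)$ at its interior points. By Lemma 3.4 the whole family would lie in $K_\omega$, contradicting the definition of $V(\omega)$. □

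Denote the minimizer by $z^\omega$. By Lemmas 3.4–3.6,
$$z^\omega\text{ is a nondegenerate extremal of }(\mathcal P_{aux}),\text{ and }\{z^\omega\}\text{ is a component of }\{I\le V(\omega)\}. \tag{3.15}$$

### 3.5. Return to problem $(\mathcal P)$

*Proof of Theorem 2.1.* Let a relaxed control for (2.2) give weights $\mu_\pm(t)$ to $\pm1$. Put $\tau(t)=(1-r(t))/\varepsilon$. The derivative $\dot\tau=\sum_\pm\mu_\pm/(1+L_\pm)$ is bounded away from zero, uniformly over all controls. As a function of $\tau$, the trajectory solves (3.1) with
$$m_\pm=\frac{\mu_\pm}{(1+L_\pm)\dot\tau},\qquad\frac{dt}{d\tau}=1+L.$$
This change of time is reversible, and it gives
$$J=\varepsilon\tau(T)-1=\varepsilon T-1-\varepsilon\int_0^{\tau(T)}L\,d\tau. \tag{3.16}$$

Let $T>1/\varepsilon+\sup W$. Fix $\omega$ and put $c=\varepsilon T-1-\varepsilon V(\omega)>0$. The path $z^\omega$ is bounded, so its trajectory reaches $x=0$ at $\tau=1/\varepsilon$. Continue it along the axis $y=v=0$ with $u=0$, where $L=0$. This defines a control $\mathbf m^\omega$ for (2.2) with $J(\mathbf m^\omega)=c$.

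Every control in $\mathcal L^+(c)$ has $\tau(T)>1/\varepsilon$. It therefore determines a path $z$ of $(\mathcal P_{aux})$, which depends on it continuously. By (3.16),
$$I(z)+\int_{1/\varepsilon}^{\tau(T)}L\,d\tau\le V(\omega).$$
By (3.15), every control in the component of $\mathcal L^+(c)$ through $\mathbf m^\omega$ has $z=z^\omega$. For such a control the last integral vanishes. Since $L\ge r^8D$, this forces $y=v=0$ for $\tau\ge1/\varepsilon$. The component is therefore $\{\mathbf m^\omega\}$, which proves (b). By Proposition 2.1(i), $\mathbf m^\omega$ is an extremal.

Suppose that it is degenerate. The maximized Hamiltonian is constant along an extremal of an autonomous system, and at $t=T$ it equals $\varepsilon$. Thus $\langle p,X_\pm\rangle=\varepsilon(1+L_\pm)$ for both signs and all $t$. In the time $\tau$ the adjoint equation then reads
$$\frac{dp}{d\tau}=-\sum_\pm m_\pm\nabla_x\big(\langle p,X_\pm\rangle-\varepsilon L_\pm\big).$$
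So the first two components of $p/\varepsilon$ solve (3.8) with $\varphi\equiv0$, contrary to Lemma 3.5. This proves (a).

Different itineraries give different controls. By Lemma 3.3, the theorem holds with
$$\Lambda=\big(\varepsilon T-1-\varepsilon V(\omega^+),\ \varepsilon T-1-\varepsilon V(\omega^-)\big).\qquad\square$$

*Proof of Corollary 2.1.* Let $Q$ be a Chebyshev polynomial, rescaled to a compact interval containing the range of $I$, so that $|Q|\le1$ there. If its degree $k$ is large, there is a subinterval $E$ of $(V(\omega^-),V(\omega^+))$ on which $Q$ decreases from $1$ to $-1$, with $Q'<0$ in the interior.

Add to (3.1) the coordinate $x_4$ with $dx_4/d\tau=L$ and $x_4(0)=0$, and give it weight 13. The two vector fields of the extended system lower the weighted degree of polynomials. Hence the monomials of weighted degree at most $13k$ obey a bilinear system, and $Q(x_4)$ is a linear function of them. With $T=1/\varepsilon$ we obtain a problem of the required form, in which $J=Q(I)$, $\min J=-1$ and $\max J=1$.

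Let $c\in(-1,1)$, and let $c'$ be the point of $E$ with $Q(c')=c$. By Lemma 3.3, there is a continuum of itineraries with $V(\omega)=c'$. Fix one of them.

The functional $I$ maps the component of $\mathcal L^+(c)$ through $z^\omega$ into the component of $\{Q\ge c\}$ containing $c'$. This is an interval with right endpoint $c'$. So the component of $\mathcal L^+(c)$ lies in $\{I\le c'\}$, and by (3.15) it is a single point. Finally, the directional derivatives at $z^\omega$ satisfy $J'=Q'(c')I'$ with $Q'(c')<0$. By (2.1) and (3.15), the control of $z^\omega$ is a nondegenerate extremal. □

## References

Aubry, S. and Abramovici, G. (1990), Chaotic trajectories in the standard map. The concept of anti-integrability, *Physica D* 43: 199–219.

Clarke, F.H., Hiriart-Urruty, J.-B. and Ledyaev, Yu.S. (1998), On global optimality conditions for nonlinear optimal control problems, *J. Global Optimization* 13: 109–122.

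Erdős, P., Joó, I. and Komornik, V. (1990), Characterization of the unique expansions $1=\sum q^{-n_i}$ and related problems, *Bull. Soc. Math. France* 118: 377–390.

Goh, B.S. (1966), The second variation for the singular Bolza problem, *SIAM J. Control* 4: 309–325.

Hiriart-Urruty, J.-B. and Ledyaev, Yu.S. (1996), A note on the characterization of the global maxima of a (tangentially) convex function over a convex set, *J. Convex Analysis* 3: 55–61.

Kupka, I. (1965), Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds, *Proc. Amer. Math. Soc.* 16: 954–957.

Lerario, A., Rizzi, L. and Tiberio, D. (2026), A sub-Riemannian endpoint map with no regular values, arXiv:2609.05991.

Moore, K.W. and Rabitz, H. (2011), Exploring constrained quantum control landscapes, arXiv:1111.1269.

Nadler, S.B., Jr. (1992), *Continuum Theory: An Introduction*, Marcel Dekker, New York.

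Pacheenburawana, P. (2005), *Global Optimality Conditions in Mathematical Programming and Optimal Control*, Ph.D. dissertation, Western Michigan University.

Strekalovskii, A.S. (1995), On global maximum of a convex terminal functional in optimal control problems, *J. Global Optimization* 7: 75–91.

Wang, B. and Zelenko, I. (2026), An equiregular counterexample to the Sard conjecture for sub-Riemannian endpoint maps, arXiv:2610.24080.

Warga, J. (1972), *Optimal Control of Differential and Functional Equations*, Academic Press, New York.

Zelikin, M.I. and Borisov, V.F. (1994), *Theory of Chattering Control*, Birkhäuser, Boston.

Zelikin, M.I., Lokutsievskiy, L.V. and Hildebrand, R. (2015), Typicalness of chaotic fractal behaviour of integral vortexes in Hamiltonian systems with discontinuous right hand side, arXiv:1506.02320.
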